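# Multiple Granularity Online Control of Cloudlet Networks with a Capacity-Free Polylogarithmic Competitive Ratio

Claude

*Autonomous unpublished manuscript*

***Abstract*—The operator of a cloudlet network must repeatedly decide which cloudlets to power, how many servers to run in each, and where to send the workload. For this problem, Jiao, Pu, Wang, Lin, and Li gave a competitive ratio that grows at least linearly with the total capacity and with the largest ratio $\rho$ of start-up cost to per-slot running cost. We give a polynomial-time randomized algorithm that is $O(\log(2n)\log(2nmH))$-competitive against an oblivious adversary, for $n$ cloudlets, $m$ access points, $T$ slots, and $H=\min\{T,1+\lceil\rho\rceil\}$. It never exceeds a capacity, and its guarantee holds for capacities, workloads, and delays of any magnitude. The algorithm maintains logarithmically many virtual schedules per cloudlet and follows a random subset of them. A refinement procedure on bottleneck sets makes this rounding exactly feasible with high probability. By a reduction from online set cover, the bound is optimal for polynomial-time algorithms in terms of $n$ and $T$, when $m=1$ and $n$ is polynomial in $T$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.**

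## I. Introduction

Edge services run on cloudlets, which are small server clusters placed near their users. A powered cloudlet consumes energy for cooling and other shared equipment even when its servers are idle. An operator therefore has reason to switch both individual servers and whole cloudlets. Each start-up has a cost, and future prices and workloads are unknown.

Jiao et al. [1] formulated this task as the multiple granularity control problem. By regularization and dependent rounding, they obtained a competitive ratio $r_1r_2$. The factor $r_1$ is at least the total processing capacity of the network. The factor $r_2$ is at least the largest ratio $\rho$ between the cost of starting a cloudlet configuration and the cost of running it for one slot. The guarantee thus weakens when servers are added or prices fall.

Later techniques do not directly remove these dependencies. Right-sizing algorithms for heterogeneous data centers [3] control one granularity, and their ratio is linear in the number of server types. Online submodular cover [6] can express hard capacities, but it never releases a resource, and its ratio depends on the magnitude of the demand. We know of no earlier polylogarithmic guarantee for the problem of [1].

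We give a polynomial-time randomized algorithm for the full model of [1]. Against an oblivious adversary, its competitive ratio is

$$O\big(\log(2n)\cdot\log(2nmH)\big),\qquad H=\min\{T,\,1+\lceil\rho\rceil\},$$

for $n$ cloudlets, $m$ access points, and $T$ slots. Neither $T$ nor $\rho$ is needed in advance. Prices may be zero, and delays need not form a metric. Under the assumptions of [1], the ratio is $O(\log(2n)\log(2r_1r_2))$, so the earlier guarantee is replaced by at most the square of its logarithm. Moreover, the expected delay cost alone is at most 28 times the total offline optimum.

We also show that two granularities suffice to encode online set cover, even with one access point and no delay. Known lower bounds then show that, for $m=1$ and $n$ polynomial in $T$, our dependence on $n$ and $T$ is optimal in polynomial time unless $\mathrm{NP}\subseteq\mathrm{BPP}$. If also $n\ge(\log T)^2$, it is unconditionally optimal up to a doubly logarithmic factor. Our results are theoretical, and we have not optimized the running time.

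## II. Models and Problem Formulation

### A. System Models

**Network and Workload.** There are $n$ cloudlets $i\in\mathcal I$ and $m$ access points $j\in\mathcal J$. Cloudlet $i$ has $C_i\ge1$ servers, each of which processes $1/R_i>0$ units of workload per slot. Access point $j$ has workload $\lambda_{jt}$ in slot $t$. Sending one unit from $j$ to $i$ costs $d_{ij}$. Every slot is feasible, that is, $\sum_j\lambda_{jt}\le\sum_iC_i/R_i$.

**Costs.** In slot $t$, running cloudlet $i$ costs $p^b_{it}$, and running one of its servers costs $p^s_{it}$. Starting them costs $c^b_i$ and $c^s_i$, respectively. All data are nonnegative rationals, and everything is initially off.

**Online Setting.** The prices and workloads of slot $t$ are revealed just before the decision for that slot. The input is fixed independently of the algorithm's random bits.

### B. Problem Formulation

The problem of [1] is

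$$\begin{aligned}
\min\ &\sum_{t,i,j}d_{ij}x_{ijt}+\sum_{t,i}\Big(p^s_{it}y_{it}+p^b_{it}z_{it}+c^s_i(y_{it}-y_{i,t-1})^++c^b_i(z_{it}-z_{i,t-1})^+\Big)\\
\text{s.t. }&\sum_ix_{ijt}\ge\lambda_{jt},\qquad R_i\sum_jx_{ijt}\le y_{it}\le C_iz_{it},\\
&x_{ijt}\ge0,\qquad y_{it}\in\mathbb Z_{\ge0},\qquad z_{it}\in\{0,1\}.
\end{aligned}\tag{1}$$

Its optimum is denoted by $\mathrm{OPT}$.

**States.** For real $k\in[0,C_i+1]$, let $z(k)=\min\{k,1\}$ and $y(k)=(k-1)^+$. The integer states are exactly the feasible pairs $(y,z)$ of cloudlet $i$. Define the start-up cost, the running cost, and their sum by

$$W_i(k)=c^b_iz(k)+c^s_iy(k),\qquad P_{it}(k)=p^b_{it}z(k)+p^s_{it}y(k),\qquad F_{it}=W_i+P_{it}.$$

Since $y$ and $z$ are both nondecreasing, a trajectory $(k_t)$ with $k_0=0$ has resource cost

$$\mathrm{cost}_i(k)=\sum_t\Big(P_{it}(k_t)+\big(W_i(k_t)-W_i(k_{t-1})\big)^+\Big).$$

We use two elementary facts. First, $W_i(k_t)$ is at most the switching cost paid up to slot $t$. Second, the pointwise maximum of several trajectories costs at most the sum of their costs.

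**Delay.** For a capacity vector $u\in\mathbb R^n_{\ge0}$, let $g_t(u)$ be the least delay cost of serving slot $t$ with at most $u_i$ units sent to each cloudlet $i$. It is $+\infty$ if this is impossible. Integer states $k=(k_i)$ provide the capacities $\mathrm{cap}(k)=(y(k_i)/R_i)_i$.

**Price Ratio.** Let $\rho_t$ be the least number with $W_i(k)\le\rho_tP_{it'}(k)$ for all $i$, $k$, and $t'\le t$, or $\infty$ if there is none. Only $k=1$ and $k=C_i+1$ need to be checked. Put $H_t=\min\{t,1+\lceil\rho_t\rceil\}$, which is nondecreasing in $t$, and put $\rho=\rho_T$ and $H=H_T$.

## III. Algorithm Design

### A. Challenges and Idea

**Algorithmic Challenges.** The first difficulty is that the linear relaxation of (1) is weak. Consider one cloudlet with $C$ servers, one server's worth of workload, and no cost except $p^b$. The relaxation pays a $1/C$ fraction of the optimum. A capacity-free bound therefore needs stronger inequalities, and it must be stated against the integral optimum.

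The second difficulty is exact feasibility. With the inequalities of Wolsey [7], each unit of random sampling reduces the unserved workload by a constant factor in expectation [6], [8]. Used directly, this needs an amount of sampling that grows with the logarithm of the workload.

**Algorithmic Idea.** Each cloudlet keeps $O(\log(2n))$ virtual schedules, called layers, with geometrically increasing weights. It follows a layer with probability roughly proportional to the layer's weight. Layers are raised in response to valid inequalities, in a discrete version of the multiplicative updates for online covering [10], [11].

The inequalities come from a search in the round-or-separate style of Gupta and Levin [6]. Our search passes through a shrinking sequence of families of bottleneck sets, each with a smaller deficit than the last. The *same two samples* work for all these families. The number of families then enters only through a union bound, and the magnitude of the workload drops out.

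### B. Proposed Algorithms

**Notations.** We write $\vee$ and $\wedge$ for coordinatewise maximum and minimum, and $e_i$ for the $i$-th unit vector. Set

$$N=n+m+nm,\qquad L=\lceil\log_2n\rceil+1,\qquad \pi_h=2^{h-L}\ \ (1\le h\le L),\qquad \nu=2^{L+1},$$

$$\epsilon_t=\frac1{NH_t^2},\qquad \tau_t=\Big\lceil\log_2\frac{200N^5}{\epsilon_t}\Big\rceil,\qquad M_t=\frac{8N^4}{\epsilon_t}.$$

Then $N\ge3$, $n\pi_1\le1$, $\nu\ge4n$, and $\sum_h\pi_h<2$. We drop the subscript $t$ when a slot is fixed.

**Layers.** Layer $(i,h)$, for $1\le h\le L$, has a *wallet* $w_{ih}$, initially zero. In slot $t$ its state is the largest one that the wallet can afford:

$$k_{ih}=\max\{k\in[0,C_i+1]:F_{it}(k)\le w_{ih}\}.$$

Its *credited capacity* is $u_{ih}=U_i(k_{ih})$. Here $R_iU_i(k)$ is the largest element of $\{0,C_i\}\cup\{1,2,4,\dots\}$ that is at most $y(k)$. We also set $u_{i0}=C_i/R_i$.

**Cuts.** Given a delay budget $s>0$, a *cut* is a tuple of nondecreasing functions $\phi_i:[0,\infty)\to[0,1]$ such that

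$$\phi_i(u_{iL})=0\ \text{ for all } i,\qquad\text{and}\qquad\sum_i\phi_i(u'_i)\ge1\ \text{ whenever } g_t(u')\le s.\tag{2}$$

The cut is *cheap* if $\sum_i\sum_{h=1}^L\pi_h\phi_i(u_{ih})\le1$.

**Samples.** The *base* vector $a$ has $a_i=\max\{u_{ih}:\pi_h\ge1/(8\tau)\}$, so $a_i\ge u_{iL}$. A *round* marks each layer $(i,h)$ independently with probability $\pi_h/\nu$. A *walk* starts at a vector $a^0\ge a$ and performs $2\nu\tau$ rounds. Whenever $(i,h)$ is marked, coordinate $i$ is raised to $u_{ih}$ if it is smaller. A *sample* is the endpoint of a walk from $a$.

For its actual decisions, the algorithm fixes three independent infinite sequences of rounds. These are generated as needed and used for no other purpose. Layer $(i,h)$ is *selected* in slot $t$ if $\pi_h\ge1/(8\tau_t)$, or if it is marked in the first $2\nu\tau_t$ rounds of one of the three sequences. A selected layer stays selected, because $\tau_t$ is nondecreasing.

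**Reserve.** For $B\ge0$, let $k_i(B)$ be the largest integer state with $F_{it}(k_i(B))\le B$. Call $B$ *sufficient* if $g_t(\mathrm{cap}(k(B)))\le B$. This property is monotone in $B$. Let $B_t=0$ if zero is sufficient, and otherwise let $B_t$ be the least sufficient number $2^\ell$ with $\ell\in\mathbb Z$. The *reserve* $k(B_t)$ can be started and run for one slot at total cost at most $(n+1)B_t\le NB_t$, including delay.

**Algorithm 1: Online control in slot $t$**

1. Set $s=B_t/H_t^2$, and set a clock to zero.
2. While $s<NB_t$, do the following, where $\ell=1,2,\dots$ counts the passes.
   - (a) Run Algorithm 2 independently $\ell+\lceil\log_2(1/\epsilon_t)\rceil$ times. If no run returns a cut, *accept* and leave the loop. Otherwise let $\phi$ be a returned cut.
   - (b) Advance the clock at rate 1 and each $w_{ih}$ at rate $\phi_i(u_{i,h-1})$, until some credited capacity changes or the clock reaches $Ls$.
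   - (c) If the clock has reached $Ls$, double $s$ and reset the clock.
3. Record $s_t=s$ and $k_{iht}=k_{ih}$. Let $\hat k_{iht}$ be the integer in $[\lfloor k_{iht}\rfloor,\lfloor k_{iht}+\frac12\rfloor]$ closest to $\hat k_{ih,t-1}$, where $\hat k_{ih0}=0$.
4. Let $\bar k_i$ be the maximum of $\hat k_{iht}$ over the selected layers of cloudlet $i$.
5. If the loop did not accept, or if $g_t(\mathrm{cap}(\bar k))>2s_t$, replace $\bar k$ by $\bar k\vee k(B_t)$.
6. Use the states $\bar k$ with a least-delay workload distribution. Withdraw $P_{it}(k_{iht})$ from each wallet $w_{ih}$.

Line 5 ensures that the output is always feasible. The wallets do not depend on which layers are selected.

**Bottleneck Sets.** To describe Algorithm 2, fix a slot and a budget $s>0$. Let $\bar x_{ij}=\min\{\lambda_j,s/d_{ij}\}$, read as $\lambda_j$ if $d_{ij}=0$. Let $V$ be the disjoint union of $\mathcal I$, $\mathcal J$, and $\mathcal I\times\mathcal J$, so $|V|=N$. For a capacity vector $u$, define

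$$b_u(j)=\lambda_j,\qquad b_u(i,j)=-\bar x_{ij},\qquad b_u(i)=\sum_j\bar x_{ij}-u_i,\qquad b_u(S)=\sum_{v\in S}b_u(v).$$

A *lattice* is a family of subsets of $V$ that contains $\emptyset$ and is closed under union and intersection. We write $\langle\mathcal A\rangle$ for the smallest lattice containing a family $\mathcal A$. Let $\mathcal L_0$ be the lattice of all sets that contain $(i,j)$ whenever they contain $i$ or $j$.

For lattices $\mathcal L\subseteq\mathcal L_0$, we use the nonnegative, nonincreasing *deficit functions*

$$f_{\mathcal L}(u)=\max_{S\in\mathcal L}b_u(S),\qquad f_g(u)=(g(u)-s)^+.$$

For a deficit function $f$ and a point $a'\ge a$ with $0<f(a')<\infty$, the *marginal cut* is

$$\phi_i(x)=1-f(a'\vee xe_i)/f(a').\tag{3}$$

A walk *exposes* $f$ if (3) is defined and cheap at some point of the walk.

Now fix $\mathcal L$ and $\eta>0$. Call $S\subseteq V$ *light* if $q(S)\le\frac12$, where

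$$q(S)=\sum_{i\in S\cap\mathcal I}\ \sum_{h\ge1:\ u_{ih}>a_i+2\eta}\pi_h.$$

For a sample $Y$, call $S\in\mathcal L$ *deficient* if $b_Y(S)>0$. If $v$ lies in a deficient set, its *core* $Q_v(Y)$ is the intersection of all deficient sets containing $v$. Let $\mathcal A(Y)$ be the family of light cores if $f_{\mathcal L}(Y)\le\eta$, and the empty family otherwise.

**Algorithm 2: Search for a cheap cut**

1. Set $\mathcal L=\mathcal L_0$.
2. While $f_{\mathcal L}(a)>0$, do the following with $\eta=f_{\mathcal L}(a)/(24N^3)$.
   - (a) Draw $M$ walks from $a$. If one exposes $f_{\mathcal L}$, return its cheap cut.
   - (b) Let $\mathcal A$ be the union of $\mathcal A(Y)$ over their endpoints $Y$.
   - (c) If some $A,A'\in\mathcal A$ and $S\in\mathcal L$ satisfy $S\subseteq A\cup A'$ and $b_a(S)>2N\eta$, return $\phi_i(x)=\mathbf 1[i\in S\text{ and }x>a_i+2\eta]$.
   - (d) Set $\mathcal L=\langle\mathcal A\rangle$.
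3. Repeat $M$ times: draw samples $Y,Y'$, and if $f_{\mathcal L_0}(Y\vee Y')=0$, draw a walk from $Y\vee Y'$. If it exposes $f_g$, return its cheap cut.
4. Return no cut.

## IV. Performance Analysis

**Theorem 1.** *On every feasible input fixed in advance, Algorithm 1 outputs a feasible solution of (1) with*

$$\mathsf E[\mathrm{ALG}]\le(192\,\tau_TL+28)\,\mathrm{OPT}=O\big(\log(2n)\log(2nmH)\big)\cdot\mathrm{OPT}.$$

*Its expected delay cost is at most $28\,\mathrm{OPT}$. Its running time in each slot is polynomial in the binary length of the input received so far.*

The proof follows the chain

$$\begin{aligned}
\mathsf E[\mathrm{ALG}]&\le8\tau_T\,\mathsf E\sum_{i,h}\pi_h\,\mathrm{cost}_i(\hat k_{ih})+2\,\mathsf E\sum_ts_t+2\sum_t\frac{B_t}{H_t^2}&&\text{(4a)}\\
&\le(192\,\tau_TL+16+12)\,\mathrm{OPT}.&&\text{(4b)}
\end{aligned}$$

Section IV-A proves (4b), using only that Algorithm 2 returns cheap cuts. Section IV-B analyzes Algorithm 2, and Section IV-C derives (4a).

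### A. Cost of the Layers

Fix an optimal solution of (1), with integer states $k^o_{it}$ and delay cost $G_t$ in slot $t$.

**Lemma 1.** $\sum_tB_t/H_t^2\le6\,\mathrm{OPT}$.

*Proof.* Let $K_t=G_t+\sum_iF_{it}(k^o_{it})$ and $O_t=G_t+\sum_iP_{it}(k^o_{it})$. Since $k_i(K_t)\ge k^o_{it}$, the value $K_t$ is sufficient, so $B_t\le2K_t$.

The optimum has paid at least $W_i(k^o_{it})$ for switching at cloudlet $i$ by slot $t$. Hence $K_t\le\mathrm{OPT}$. If $H_t=t$, this gives $B_t/H_t^2\le2\,\mathrm{OPT}/t^2$. Otherwise $H_t\ge1+\rho_t$ and $K_t\le(1+\rho_t)O_t$, so $B_t/H_t^2\le2O_t$. Now use $\sum_tt^{-2}\le2$ and $\sum_tO_t\le\mathrm{OPT}$. □

Let $\Theta_t$ be the total time for which the clock runs in slot $t$.

**Lemma 2.** *For every outcome of the random bits, $\sum_t\Theta_t\le2L\cdot\mathrm{OPT}$.*

*Proof.* **Step 1:** Choosing the benchmark

Let $k^*_{it}=z(k^o_{it})+\min\{2y(k^o_{it}),C_i\}$ and $u^*_{it}=U_i(k^*_{it})$. The map $y\mapsto\min\{2y,C_i\}$ is nondecreasing and 2-Lipschitz, and it fixes zero. Thus $\mathrm{cost}_i(k^*_i)\le2\,\mathrm{cost}_i(k^o_i)$. For $y\ge1$ there is a power of two in $[y,2y]$, so $u^*_{it}\ge y(k^o_{it})/R_i$. Hence $g_t(u^*_t)\le G_t$.

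**Step 2:** Comparing potentials

After the withdrawals of slot $t$, and during slot $t$, respectively, define

$$\Phi_t=\sum_{i,h}\big(W_i(k^*_{it})-w_{ih}\big)^+,\qquad\Psi=\sum_{i,h}\big(F_{it}(k^*_{it})-w_{ih}\big)^+.$$

We have $\Phi_0=0$. At the start of slot $t$, $\Psi$ is at most $\Phi_{t-1}$ plus $L$ times the resource cost of $k^*$ in that slot.

Next, $\Phi_t$ is at most the value of $\Psi$ just before the withdrawals. To see this, consider one layer. If $k_{iht}\ge k^*_{it}$, its wallet retains at least $W_i(k_{iht})\ge W_i(k^*_{it})$, so its term in $\Phi_t$ is zero. Otherwise its withdrawal is at most $P_{it}(k^*_{it})$, so its term in $\Phi_t$ is at most its term in $\Psi$.

**Step 3:** Bounding the clock

Deposits never increase $\Psi$. Consider an execution of Line 2(b) with $s\ge G_t$, and a cloudlet $i$ with $\phi_i(u^*_{it})>0$. By (2), $u_{iL}<u^*_{it}\le u_{i0}$. Some $h\in\{1,\dots,L\}$ therefore satisfies

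$$u_{ih}<u^*_{it}\le u_{i,h-1}.$$

Until this execution ends, $w_{ih}<F_{it}(k^*_{it})$, and $w_{ih}$ grows at rate $\phi_i(u_{i,h-1})\ge\phi_i(u^*_{it})$. So $\Psi$ falls at rate at least $\sum_i\phi_i(u^*_{it})$, which is at least 1 by (2).

Telescoping over the slots bounds the total time with $s\ge G_t$ by $2L\sum_i\mathrm{cost}_i(k^o_i)$. Within slot $t$, the budgets smaller than $G_t$ form a doubling sequence, so they account for time at most $2LG_t$. Adding the two bounds proves the lemma. □

**Theorem 2.** *For every outcome of the random bits,*

$$\sum_{i,h}\pi_h\,\mathrm{cost}_i(\hat k_{ih})\le24L\cdot\mathrm{OPT}\qquad\text{and}\qquad\sum_ts_t\le8\,\mathrm{OPT}.$$

*Proof.* **Step 1:** Bounding the deposits

Let $D_{ih}$ be the total deposit into $w_{ih}$. Since each cut is cheap, the weighted deposit rate is

$$\sum_{i,h}\pi_h\phi_i(u_{i,h-1})\le n\pi_1+2\sum_i\sum_{h=1}^{L-1}\pi_h\phi_i(u_{ih})\le3.$$

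Lemma 2 gives $\sum_{i,h}\pi_hD_{ih}\le6L\cdot\mathrm{OPT}$.

**Step 2:** Bounding the real-valued trajectories

The running cost of $(k_{iht})_t$ equals the total withdrawal, which is at most $D_{ih}$. If $k_{iht}<C_i+1$, continuity gives $F_{it}(k_{iht})=w_{ih}$ before the withdrawal. So after the withdrawal, in all cases,

$$W_i(k_{iht})=\min\{w_{ih},W_i(C_i+1)\}.$$

The switching cost in a slot is thus at most the deposit in that slot. Hence $\mathrm{cost}_i(k_{ih})\le2D_{ih}$.

**Step 3:** Bounding the integral trajectories

Both $W_i$ and $P_{it}$ are nonnegative combinations of the functions $\psi_\ell(k)=\min\{1,(k-\ell+1)^+\}$ for $\ell=1,\dots,C_i+1$. These functions are all nondecreasing, so the switching cost also splits over $\ell$.

By Line 3, $\psi_\ell(\hat k)$ turns on only when $\psi_\ell(k)=1$, and it is off whenever $\psi_\ell(k)<\frac12$. It turns off only in that case. Thus $\psi_\ell(\hat k)\le2\psi_\ell(k)$, and each turn-on is preceded by its own rise of at least $\frac12$ in $\psi_\ell(k)$. It follows that $\mathrm{cost}_i(\hat k_{ih})\le2\,\mathrm{cost}_i(k_{ih})\le4D_{ih}$. With Step 1, this proves the first bound.

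**Step 4:** Bounding the budgets

Doubling a budget $s$ takes clock time $Ls$. Hence $s_t\le B_t/H_t^2+\Theta_t/L$, and Lemmas 1 and 2 give the second bound. □

### B. Feasibility of the Rounding

In this section we fix a slot, a budget $s>0$, and the credited capacities.

**Lemma 3.** *If $g(u)\le s$, then $f_{\mathcal L_0}(u)=0$. If $f_{\mathcal L_0}(u)=0$, then $g(u)\le nms$.*

*Proof.* Consider the network with arcs of capacity $\lambda_j$ from a source to $j$, of capacity $\bar x_{ij}$ from $j$ to $i$, and of capacity $u_i$ from $i$ to a sink. Among the sets $S\in\mathcal L_0$ with $S\cap\mathcal I=I'$ and $S\cap\mathcal J=J'$, the largest value of $b_u(S)$ is

$$\sum_{j\in J'}\lambda_j-\sum_{i\in I'}u_i-\sum_{i\notin I',\,j\in J'}\bar x_{ij}.$$

This equals $\sum_j\lambda_j$ minus the capacity of the source–sink cut with $I'\cup J'$ on the source side. By the max-flow min-cut theorem, $f_{\mathcal L_0}(u)=0$ exactly when the network carries the entire workload.

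A distribution that serves each workload exactly and has delay at most $s$ satisfies $x_{ij}\le\bar x_{ij}$. Conversely, any flow in the network has delay at most $s$ on each pair $(i,j)$. □

**Lemma 4.** *Everything returned by Algorithm 2 is a cheap cut.*

*Proof.* We first recall a standard supermodularity argument [15]. Linear programming duality gives

$$g(u)=\max\Big\{\sum_j\lambda_j\alpha_j-\sum_iu_i\beta_i:\ \alpha,\beta\ge0,\ \alpha_j-\beta_i\le d_{ij}\Big\}.$$

So both $g$ and $f_{\mathcal L}$ have the form $f(u)=\max_\chi\big(c\cdot\chi-\sum_iu_i\chi_i\big)$, where $\chi$ ranges over a set closed under $\vee$ and $\wedge$. For $f_{\mathcal L}$, this set consists of the indicator vectors of $\mathcal L$.

Take maximizers $\chi,\chi'$ for $u,u'$. Use $\chi\wedge\chi'$ for $u\vee u'$, and $\chi\vee\chi'$ for $u\wedge u'$. The rearrangement inequality in each coordinate yields $f(u\vee u')+f(u\wedge u')\ge f(u)+f(u')$ wherever these values are finite. Raising one coordinate at a time then gives

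$$f(a')-f(a'\vee u)\le\sum_i\big(f(a')-f(a'\vee u_ie_i)\big).\tag{5}$$

Now let $g(u)\le s$. For $f_{\mathcal L}$, Lemma 3 gives $f_{\mathcal L}(a'\vee u)=0$, so (5) shows that (3) satisfies $\sum_i\phi_i(u_i)\ge1$. For $f_g$, we have

$$\phi_i(u_i)=\min\Big\{1,\frac{g(a')-g(a'\vee u_ie_i)}{g(a')-s}\Big\}.$$

The untruncated terms sum to at least 1 by (5), and so do the truncated ones. In both cases $\phi_i(u_{iL})=0$, because $a'_i\ge u_{iL}$. Marginal cuts are returned only when they are cheap.

For Line 2(c), Lemma 3 gives $b_u(S)\le0$. Therefore $\sum_{i\in S\cap\mathcal I}(u_i-a_i)\ge b_a(S)>2N\eta$, and some $i\in S\cap\mathcal I$ has $u_i>a_i+2\eta$. This cut also vanishes at $u_{iL}\le a_i$. It is cheap because $q(S)\le q(A)+q(A')\le1$. □

Part (a) of the next lemma is a discrete form of the decay argument in [6], [8]. Part (b) says that a sample is unlikely to match a given vector on a set that is not light.

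**Lemma 5.** *(a) Let $f$ be a deficit function and $\gamma>0$. Consider a walk from $a^0$, where $f(a^0)<\infty$. The probability that it does not expose $f$ and ends with $f>\gamma$ is at most $e^{-\tau}f(a^0)/\gamma$.*

*(b) For any fixed vector $Y$, any $S\subseteq V$, and a sample $Y'$,*

$$\Pr\big[\,|Y'_i-Y_i|\le\eta\ \text{ for all } i\in S\cap\mathcal I\,\big]\le e^{-2\tau q(S)}.$$

*Proof.* (a) In one round, $(i,h)$ is the only marked layer with probability at least $(\pi_h/\nu)(1-2n/\nu)\ge\pi_h/(2\nu)$. In that event, $f$ falls from $f(a')$ by $f(a')\phi_i(u_{ih})$. So if the marginal cut at $a'$ is not cheap, the expected decrease is at least $f(a')/(2\nu)$.

Multiply $f$ by the indicator that no earlier point of the walk had a cheap marginal cut. The expectation of this product shrinks by a factor $1-1/(2\nu)$ in each of the $2\nu\tau$ rounds. Markov's inequality completes the proof.

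(b) A layer is marked during a walk with probability at most $2\tau\pi_h$. The weights smaller than $1/(8\tau)$ sum to at most $1/(4\tau)$. Hence $\Pr[Y'_i>a_i]\le\frac12$. We claim that

$$\Pr[\,|Y'_i-Y_i|\le\eta\,]\le\Pr[Y'_i\le a_i+2\eta].$$

If $Y_i\le a_i+\eta$, the first event implies the second. Otherwise the first event implies $Y'_i>a_i$, so its probability is at most $\frac12\le\Pr[Y'_i=a_i]$.

The coordinates of $Y'$ are independent. The product of the right-hand sides is the probability that no layer counted in $q(S)$ is marked, which is at most $e^{-2\tau q(S)}$. □

**Describing Lattices.** Let $*$ be a symbol outside $V$. A family *separates* the pair $(v,w)$, where $v\in V$, $w\in V\cup\{*\}$, and $w\ne v$, if some member contains $v$ and omits $w$. There are $N^2$ such pairs. We have

$$S\in\langle\mathcal A\rangle\iff\mathcal A\text{ separates every pair that }\{S\}\text{ separates}.\tag{6}$$

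Indeed, unions and intersections separate no new pairs. Conversely, suppose the right side holds. Each $v\in S$ lies in some member of $\mathcal A$, and the intersection of all such members lies in $S$. The union of these intersections is $S$.

**Lemma 6.** *Line 2(d) replaces $\mathcal L$ by a strictly smaller lattice. Consequently, the loop of Algorithm 2 starts at most $N^2$ iterations.*

*Proof.* Cores belong to $\mathcal L$, so $\langle\mathcal A\rangle\subseteq\mathcal L$. We show that $f_{\langle\mathcal A\rangle}(a)\le f_{\mathcal L}(a)/2$, which forces the inclusion to be strict.

We use one observation twice. Suppose that $\sigma$ satisfies $\sigma(S)+\sigma(S')=\sigma(S\cup S')+\sigma(S\cap S')$ and is nonnegative on a lattice. Then on that lattice, both $\sigma(S\cup S')$ and $\sigma(S\cap S')$ are at most $\sigma(S)+\sigma(S')$. Note also that any union or intersection of subsets of $V$ can be formed from at most $N$ of its terms.

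First let $A\in\mathcal A(Y)$. The function $\eta-b_Y$ is nonnegative on $\mathcal L$ and is less than $\eta$ on deficient sets. Since $A$ is an intersection of at most $N$ deficient sets, and $Y\ge a$,

$$b_a(A)\ge b_Y(A)\ge-N\eta.$$

Next let $\sigma=2N\eta-b_a$, so that $\sigma(A)\le3N\eta$ for all $A\in\mathcal A$. Line 2(c) did not return, so $\sigma\ge0$ on every member of $\mathcal L$ contained in a union of two members of $\mathcal A$. Fix $A_0\in\mathcal A$ and $v\in A_0$. For every $A\in\mathcal A$,

$$\sigma(A\cap A_0)=\sigma(A)+\sigma(A_0)-\sigma(A\cup A_0)\le6N\eta.$$

Call two elements equivalent if they lie in the same members of $\mathcal A$. The class of $v$ is $S_1\setminus S_2$, where

$$S_1=\bigcap_{A\ni v}(A\cap A_0),\qquad S_2=S_1\cap\bigcup_{A\not\ni v}(A\cap A_0).$$

Apply the observation to the members of $\mathcal L$ inside $A_0$, noting that $\sigma(\emptyset)=2N\eta$ if the union is empty. It gives $\sigma(S_2)\le12N^2\eta$. Since $\sigma(S_1)\ge0$,

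$$b_a(S_1\setminus S_2)=\sigma(S_2)-\sigma(S_1)\le12N^2\eta.$$

Every member of $\langle\mathcal A\rangle$ is a disjoint union of at most $N$ such classes. Thus $f_{\langle\mathcal A\rangle}(a)\le12N^3\eta=f_{\mathcal L}(a)/2$.

By (6), a strictly smaller lattice separates strictly fewer pairs. A lattice with $f_{\mathcal L}(a)>0$ separates at least one pair, so the bound on iterations follows. □

**Theorem 3.** *Let $Y,Y',Y''$ be independent samples, and let $p=\Pr[g(Y\vee Y'\vee Y'')>2s]$. If $p>\epsilon$, then Algorithm 2 returns a cheap cut with probability at least $\frac12$.*

*Proof.* Generate $Y,Y',Y''$ by three *test walks* that are independent of Algorithm 2. We show that

$$p\cdot\Pr[\text{no cut is returned}]\le\epsilon/2.\tag{7}$$

The left side is the probability that both events occur.

**Step 1:** Bounding the bad events of one iteration

Condition on the history of Algorithm 2 before an iteration. This fixes $\mathcal L$ and $\eta$. The test walks and the $M$ new walks are still independent and identically distributed. Consider four events.

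- $E_1$: the walk of $Y$ or of $Y'$ exposes $f_{\mathcal L}$, but none of the $M$ walks does. By symmetry, $\Pr[E_1]\le2/(M+1)$.
- $E_2$: the walk of $Y$ or of $Y'$ does not expose $f_{\mathcal L}$ and ends with $f_{\mathcal L}>\eta$. By Lemma 5(a), $\Pr[E_2]\le48N^3e^{-\tau}$.
- $E_3$: some core $Q_v(Y)$ is not light, yet $|Y_i-Y'_i|\le\eta$ for all its cloudlets $i$. There are at most $N$ cores. Conditioning on $Y$ and applying Lemma 5(b) gives $\Pr[E_3]\le Ne^{-\tau}$.
- $E_4$: $\mathcal A(Y)$ separates a pair that is separated by none of the families of the $M$ walks. Among these $M+1$ families, at most $N^2$ can separate a pair that no other one separates. By symmetry, $\Pr[E_4]\le N^2/(M+1)$.

**Step 2:** Following a bottleneck through the lattices

Suppose that no cut is returned and that none of these events occurs in any iteration. Consider an iteration and a set $S\in\mathcal L$ with $b_{Y\vee Y'}(S)>0$.

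Since $E_1$ and $E_2$ do not occur, $b_Y(S)\le\eta$ and $b_{Y'}(S)\le\eta$. Therefore

$$\sum_{i\in S\cap\mathcal I}(Y'_i-Y_i)^+=b_Y(S)-b_{Y\vee Y'}(S)<\eta.$$

The same holds with $Y$ and $Y'$ exchanged. So $|Y_i-Y'_i|\le\eta$ for all $i\in S\cap\mathcal I$.

The set $S$ is deficient for $Y$, so $S=\bigcup_{v\in S}Q_v(Y)$. Each of these cores is light, since $E_3$ does not occur. Each lies in $\langle\mathcal A\rangle$ by (6), since $E_4$ does not occur. Hence $S\in\langle\mathcal A\rangle$.

By induction, any $S\in\mathcal L_0$ with $b_{Y\vee Y'}(S)>0$ belongs to the final lattice. But every set in that lattice has $b_{Y\vee Y'}(S)\le b_a(S)\le0$. We conclude that $f_{\mathcal L_0}(Y\vee Y')=0$.

**Step 3:** Bounding the delay

When $f_{\mathcal L_0}(Y\vee Y')=0$, Lemma 3 gives $g(Y\vee Y')\le nms$. Apply the marks of the third test walk starting from $Y\vee Y'$. This walk ends at $Y\vee Y'\vee Y''$, and the test triple is distributed like one repetition of Line 3.

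By symmetry, the probability that this triple exposes $f_g$ while none of the $M$ repetitions does is at most $1/(M+1)$. By Lemma 5(a), the probability that $f_{\mathcal L_0}(Y\vee Y')=0$ and the walk ends with $f_g>s$ without exposing $f_g$ is at most $nm\,e^{-\tau}$. Outside all the events listed, returning no cut implies $g(Y\vee Y'\vee Y'')\le2s$.

By Lemma 6 and the union bound, the left side of (7) is at most

$$N^2\Big(\frac{N^2+2}{M}+(48N^3+N)e^{-\tau}\Big)+\frac1M+Ne^{-\tau}\le\frac{2N^4}{M}+50N^5e^{-\tau}\le\frac\epsilon2.$$

This proves (7), and Lemma 4 shows that any returned cut is cheap. □

### C. Overall Guarantee

*Proof of Theorem 1.* **Step 1:** Bounding the selected layers

Layer $(i,h)$ is ever selected with probability at most $8\tau_T\pi_h$. This is immediate if $\pi_h\ge1/(8\tau_T)$, and otherwise the probability is at most $6\tau_T\pi_h$. Selection is independent of the layer trajectories.

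Following a layer only from some slot onward costs no more than following it throughout. This is because its start-up cost in that slot is at most its switching cost so far. The maximum of the followed trajectories costs at most their sum. So the expected resource cost, excluding reserves, is at most the first term of (4a).

**Step 2:** Bounding the delay and the reserves

If the loop does not accept, the delay and the reserve together cost at most $NB_t\le s_t$. If it accepts and no reserve is used, the delay is at most $2s_t$.

It remains to consider acceptance followed by use of the reserve. Condition on the history before pass $\ell$. If the current value of $p$ exceeds $\epsilon_t$, Theorem 3 shows that this pass accepts with probability at most $2^{-\ell}\epsilon_t$. Summing over $\ell$, acceptance with $p>\epsilon_t$ has probability at most $\epsilon_t$.

The three selection sequences are independent of the loop. Also, $\hat k_{iht}\ge\lfloor k_{iht}\rfloor$ provides capacity at least $u_{ih}$. Hence the vector $\mathrm{cap}(\bar k)$ of Line 4 dominates the maximum of three independent samples. So after an acceptance with $p\le\epsilon_t$, the reserve is used with probability at most $\epsilon_t$.

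The remaining case thus has probability at most $2\epsilon_t$, and its expected cost is at most $2\epsilon_tNB_t=2B_t/H_t^2$. This proves (4a).

Lemma 1 and Theorem 2 give (4b). The last two terms of (4a) include all of the delay, and they total at most $28\,\mathrm{OPT}$.

**Step 3:** Bounding the running time

Every pass of Algorithm 1 except the last raises a credited capacity or doubles $s$. So there are $O\big(L\sum_i\log(2C_i)+\log(NH_t)\big)$ passes in a slot. Moreover, $M_t\le8N^5t^2$. Evaluating $g_t$ is a transportation problem, and $B_t$ is found by searching over an exponent of polynomial magnitude.

We store a lattice by its separated pairs. By (6), its members are then defined by constraints of the forms "$v\in S$ implies $w\in S$" and "$v\notin S$". Maximizing an additive function under such constraints, with prescribed elements included or excluded, is a maximum closure problem and reduces to a minimum cut [16]. This computes $f_{\mathcal L}$ and performs Line 2(c). It also computes cores, because $w\in Q_v(Y)$ exactly when no deficient set contains $v$ and omits $w$.

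Finally, all deposit rates have polynomial bit length and depend on the wallets only through the credited capacities. Each pass or withdrawal therefore multiplies a common denominator of the wallets and the clock by an integer of polynomial length. All numbers retain polynomial length. □

**Corollary 1.** *Assume, as the analysis in [1] does, that each $1/R_i$ is a positive integer, each $\lambda_{jt}\ge1$, and each $p^b_{it}>0$. Let $r_1r_2$ be the ratio of [1, Theorems 1 and 2]. Then Algorithm 1 is $O(\log(2n)\log(2r_1r_2))$-competitive.*

*Proof.* Since $(1+\varepsilon)\ln(1+1/\varepsilon)\ge1$ for all $\varepsilon>0$, the formula for $r_1$ gives $r_1\ge\sum_iC_i/R_i\ge\max\{n,m\}$. The terms of $r_2$ satisfy $\delta_z\ge1$ and

$$\delta_v+\delta_w\ge\max_{i,t}\frac{c^b_i+C_ic^s_i}{p^b_{it}}\ge\rho.$$

Hence $nmH\le3r_1^2r_2$, and Theorem 1 applies. □

## V. Lower Bounds

In unweighted online set cover, $T$ elements arrive one at a time, and each must be covered on arrival by irrevocably buying some of $n$ sets. The following lower bounds are known for randomized algorithms against an oblivious adversary.

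- **(i)** Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, polynomial-time algorithms have ratio $\Omega(\log n\log T)$ on instances with $n$ polynomial in $T$ (Korman [17]).
- **(ii)** For all large $T$ and $(\log T)^2\le n\le2^T$, every algorithm has ratio $\Omega\big(\frac{\log n\log T}{\log\log n+\log\log T}\big)$ (Levin [18, Theorem 1.1]).
- **(iii)** If $T$ is unrestricted, every algorithm has ratio $\Omega(\sqrt n)$ (Doron-Arad and Naor [19, Theorem 1.2]).

**Theorem 4.** *Bounds (i)–(iii) hold for problem (1), even with one access point, zero delays, $C_i=R_i=\lambda_{1t}=1$, and $H=T$.*

*Proof.* Create one cloudlet per set, with $c^b_i=1$, $c^s_i=0$, and $p^b_{it}=1/T$. Let $p^s_{it}=0$ if set $i$ contains the $t$-th element, and let $p^s_{it}=1$ otherwise. Shorter request sequences can be padded by repeating their last element. Here $\rho=T$, so $H=T$.

Keeping the cloudlets of a minimum cover on throughout, and running a free server in every slot, costs at most twice the size of that cover.

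Given an online control algorithm, buy a set whenever its cloudlet is first switched on. If the current element is still uncovered, the control algorithm must be running a server of price 1. In that case, also buy any set containing the element. The number of sets bought is at most the control cost.

An $r$-competitive control algorithm therefore yields a $2r$-competitive set cover algorithm, with polynomial overhead. □

For $m=1$ and $n$ polynomial in $T$, Theorem 1 gives $O(\log n\log T)$. This matches (i), and it matches (ii) up to an $O(\log\log T)$ factor wherever (ii) applies. By (iii), no ratio can be polylogarithmic in $n$ and $m$ alone, so some dependence on a parameter such as $H$ is needed. We do not claim tightness for every combination of $n$, $m$, and $H$.

## VI. Related Work

One line of work studies provisioning with switching costs. Lin et al. [2] treated a homogeneous data center. Albers and Quedenfeld [3] gave a $(2d+1+\varepsilon)$-competitive algorithm for $d$ server types with integral decisions, and they used geometric server counts in their offline approximation. Buchbinder, Chen, and Naor [4] introduced the regularization method used in [1] and applied it to set cover with service costs. Shi, Lin, and Jiao [5] combined regularization with look-ahead for fractional decisions.

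These results address a single workload stream, uncapacitated covering, or fractional control. Problem (1) combines integral decisions at two granularities with hard capacities and transportation costs.

A second line of work studies covering. Alon et al. [10] obtained the product of two logarithms for online set cover, and Gupta and Nagarajan [11] treated sparse covering integer programs. Wolsey [7] and Chuzhoy and Naor [20] gave offline logarithmic guarantees for covering with hard capacities. The closest work to ours is that of Gupta and Levin [6]. For time-monotone submodular cover with irrevocable purchases, they obtained the ratio $O(\log n\log(Tf_{\mathrm{tot}}/f_{\min}))$, where $f_{\mathrm{tot}}$ is the total coverage and $f_{\min}$ is the least positive marginal value. Bhattacharya et al. [21] chased packing–covering constraints with a small violation. Buchbinder, Naor, and Wajc [9] extended round-or-separate to changing submodular objectives with approximate coverage.

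Our marginal cuts and their randomized separation come from [6]–[9], and the cuts of Line 2(c) are in the spirit of knapsack-cover inequalities [12]. The symmetry bound on $E_4$ is a leave-one-out argument as in [14]. Grouping elements as the deficit shrinks recalls the contractions in Orlin's flow algorithm [13]. Our contributions are the lattice refinement of Lemma 6 and Theorem 3, which removes the numerical factor $\log(f_{\mathrm{tot}}/f_{\min})$ for transportation constraints, and the layered control that applies it under changing prices at two granularities.

## VII. Conclusion

Multiple granularity control admits a polynomial-time randomized algorithm that is $O(\log(2n)\log(2nmH))$-competitive against an oblivious adversary, whatever the magnitudes of the capacities, workloads, and delays. For one access point and $n$ polynomial in $T$, the resulting bound in $n$ and $T$ is optimal for polynomial-time algorithms unless $\mathrm{NP}\subseteq\mathrm{BPP}$. It remains open whether $n$ can be removed from the second logarithm, and whether the search for cuts can be made fast enough for deployment.
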